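# The Price of Nesting in Least Square Piecewise Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bivariate piecewise polynomial regression covers $n$ data points by $k$ disjoint axis-parallel rectangles, fits a polynomial of fixed degree $g$ on each, and minimizes $\lambda k$ plus the squared error. The right penalty $\lambda$ is rarely known, so a common practice is to grow one regression tree and prune it for each $\lambda$. We ask how much this loses even with the best possible tree, measured by the worst ratio to the optimal loss over all $\lambda$.

For every fixed $g\ge1$, the worst-case ratio is $\Theta(\sqrt{n/\log n})$. With any fixed number $t$ of trees it is $\Theta((n/\log n)^{1/(t+1)})$. For $g=0$ these bounds hold up to a factor of $\log n$. For piecewise constant fits of square images by one tree, the exponent drops: the worst-case ratio is $\Omega(n^{1/6})$ and $O(n^{1/6}\log^3 n)$. The upper bounds are attained in polynomial time, and the lower bounds hold for arbitrary nested sequences of rectangular partitions. We also compute, for any given bivariate dataset, a tree whose ratio is within $O(\log^3 n)$ of that of the best nested sequence.

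**Keywords and phrases** Piecewise polynomial, Regression tree, Regularization path, Price of hierarchy

## 1 Introduction

Piecewise regression describes a dataset by dividing its domain into simple regions and fitting a low-degree polynomial on each. In the formulation of Lokshtanov, Suri and Xue [10], the input is a set $S$ of $n$ points $((x_i,x_i'),y_i)\in\mathbb R^2\times\mathbb R$. A solution is a partition $\Pi$ of the data by disjoint axis-parallel rectangles, and its loss is

$$\sigma_\lambda(\Pi)=\lambda|\Pi|+\mathrm{err}(\Pi).$$

Here $\mathrm{err}(\Pi)$ is the least squared error achievable with one polynomial of total degree at most $g$ per piece. Let $\mathsf{opt}(\lambda)$ be the minimum loss. They show that, for each $\lambda$, some *tree* (a recursive partition by horizontal and vertical cuts) has loss $O(\mathsf{opt}(\lambda))$, and they find one in polynomial time.

The penalty spares the user from choosing the number of pieces, but $\lambda$ still has to be chosen. Usually one examines many values, and one would like a smaller penalty only to subdivide the existing pieces. Cost-complexity pruning of a fixed tree, as in CART [3], behaves this way. So does any method that only splits pieces or only merges them. The trees of [10] for different penalties, on the other hand, need not be related. *Can one tree serve all penalties at once?*

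The *ratio* of a family $\mathcal F$ of partitions is

$$\sup_{\lambda>0}\ \min_{\Pi\in\mathcal F}\ \frac{\sigma_\lambda(\Pi)}{\mathsf{opt}(\lambda)}.$$

A *hierarchy* is a family that is totally ordered by refinement. The ratio of a tree is that of the family of its prunings. The ratio of several trees or hierarchies is that of their union.

Ratio $O(\sqrt n)$ is easy: use the best tree with $\sqrt n$ leaves for large penalties, and isolate all locations for small ones. Our first two theorems show that, for $g\ge1$, the best possible worst-case improvement on this is a factor of $\Theta(\sqrt{\log n})$.

▶ **Theorem 1.** *For fixed $g\ge0$ and $t\ge1$, given $n$ bivariate data points, one can compute in polynomial time $t$ trees of ratio $O((n/\log n)^{1/(t+1)})$.*

▶ **Theorem 2.** *Fix $g\ge1$. For all large $n$ and all $t\ge1$, there is a bivariate dataset of at most $n$ points on which any $t$ hierarchies or trees have ratio $\Omega((n/\log n)^{1/(t+1)})$, with a constant independent of $t$. For $g=0$, the bound holds after division by $\log n$.*

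For $g\ge1$, a constant ratio therefore requires $\Omega(\log n)$ trees in the worst case, and $O(\log n)$ suffice by Lemma 5.

The datasets of Theorem 2 use numbers of very different magnitudes, with $O(\log^2n)$ bits each. So we also study *images*, which have exactly one data point at each location of $[N]^2$, with $n=N^2$. Nesting still costs a polynomial factor, even with two values, but the exponent is different.

▶ **Theorem 3.** *Let $g=0$. For every square image with $n$ pixels, one can compute in polynomial time a tree of ratio $O(n^{1/6}\log^3n)$. There are square images with values $\pm1$ on which every hierarchy or tree has ratio $\Omega(n^{1/6})$.*

The assumption $g=0$ is needed. For $g\ge1$ some images force ratio $\Omega(n^{1/4})$ (Appendix B), and we do not determine the exponent in that case.

Finally, if a dataset admits a good hierarchy, an almost equally good tree can be found.

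▶ **Theorem 4.** *For fixed $g\ge0$, given $n$ bivariate data points, one can compute in polynomial time a tree of ratio $O(\rho^*\log^3n)$, where $\rho^*$ is the least ratio of a hierarchy for these points.*

**Related work.** For univariate histograms, the multi-scale merging algorithm of Acharya et al. [1] produces nested partitions that include, for every $k$, one with $O(k)$ pieces and error within a constant factor of the best $k$-piece fit. In our terms this is a constant ratio. The analogous question for metric clustering was studied by Dasgupta and Long [5] and Lin et al. [9]. Arutyunova and Röglin [2] determined this *price of hierarchy* for the radius and diameter objectives, where it is again constant.

Mirebeau [11, Part IV] asks whether nested anisotropic meshes can be near-optimal, and gives positive answers under conditions on the approximated function. Donoho [6] and Chatterjee and Goswami [4] optimize over trees separately for each penalty. Lower bounds for greedily grown trees, such as [13], concern the splitting rule, whereas ours apply to every tree. We know of no published bounds on the ratio above for bivariate data.

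Our proofs borrow four standard tools: binary space partitions [12], the moving-knife procedure [7], the Efron–Stein inequality [8], and the connection between trees and anisotropic Haar bases [6].

**Organization.** Section 2 fixes notation. Section 3 proves Theorems 1 and 2, Section 4 proves Theorem 3, and Section 5 proves Theorem 4. Two further constructions appear in the appendix.

## 2 Basic notations and concepts

Logarithms are to base 2, and $m=\lceil\log n\rceil$. We identify partitions that group the data in the same way, and $|\Pi|$ counts only pieces that contain data. A partition *refines* another if each of its groups lies in a group of the other. Refinement never increases the error.

Let $\Pi,\Pi'$ be best members of a hierarchy for penalties $\lambda>\lambda'$. Adding the two optimality inequalities gives $|\Pi|\le|\Pi'|$, so $\Pi'$ refines $\Pi$.

A *pruning* of a tree is obtained by deleting all descendants of some nodes. Its nonempty leaves form a partition. In any tree, the smallest pruning that minimizes $\sigma_\lambda$ becomes finer as $\lambda$ decreases [3, Chapter 10]. Every tree thus has the same ratio as some hierarchy, and it suffices to prove lower bounds for hierarchies.

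Fix a box containing the data. A *binary tiling* is the set of all leaves, including empty ones, of a tree on this box. Its rectangles have the form $[a,b)\times[a',b')$. For $0\le i\le m$, let $T_i$ be a binary tiling of least error among those with at most $2^i$ rectangles, and put $e_i=\mathrm{err}(T_i)$. Set $T_i=T_m$ for $i>m$.

The errors $e_i$ are nonincreasing. Since $n$ rectangles suffice to separate all distinct locations, $e_m$ is the least error of any partition. All $T_i$ are computable in polynomial time by the dynamic program of [10, Section 4.1], with the number of rectangles as an additional index.

▶ **Lemma 5.** *Suppose that for each $0\le i\le m$, a family contains a partition with at most $\rho2^i$ pieces and error at most $\rho e_i$. Then its ratio is $O(\rho)$.*

**Proof.** There is a constant $c$ such that every partition with $k$ pieces is refined by a binary tiling with at most $ck$ rectangles ([12]; see [10, Lemmas 9 and 11]). Apply this to an optimal partition $\Pi^*$ for $\lambda$, and take the least $i$ with $2^i\ge\min\{c|\Pi^*|,n\}$. Then $e_i\le\mathrm{err}(\Pi^*)$ and $2^i\le2c|\Pi^*|$. Hence $\rho(\lambda2^i+e_i)=O(\rho)\cdot\mathsf{opt}(\lambda)$. ◀

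## 3 Bounds for arbitrary bivariate data

Throughout this section, $n$ is large and $\tau=(n/\log n)^{1/(t+1)}$.

### 3.1 Constructing the trees

The *overlay* of several tilings consists of the nonempty intersections of one rectangle from each. Our first tree overlays $T_0,T_1,\dots$ up to some level and then jumps to a much finer tiling. A jump is expensive only near the level at which it occurs. We save a logarithmic factor by jumping at different levels in different vertical slabs.

Let $V(T,T')$ be the set of lower-left corners of the cells in the overlay of $T$ and $T'$. If these tilings have $k$ and $k'$ rectangles, then $|V(T,T')|\le kk'$ and $|V(T,T)|=k$. A point is *strictly inside* the slab $[z,z')\times\mathbb R$ if its abscissa lies in $(z,z')$.

▶ **Lemma 6.** *Consider tilings with $k$ rectangles in total. Restricted to a slab, their overlay has at most $k+v$ cells, where $v$ is the number of points of $\bigcup_{T,T'}V(T,T')$ strictly inside the slab.*

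**Proof.** Distinct cells have distinct lower-left corners. A corner on the left boundary of the slab has the ordinate of the bottom side of a rectangle, so there are at most $k$ of these. Any other corner takes its abscissa from one rectangle containing the cell and its ordinate from another, possibly the same. It is the corner of the intersection of these two rectangles. ◀

The next lemma is a discrete form of the moving-knife procedure [7].

▶ **Lemma 7.** *Given $L$ finite point sets $X_a$, one can cut the box into $L$ vertical slabs, possibly empty, one for each set, so that at most $|X_a|/L$ points of $X_a$ are strictly inside its slab.*

**Proof.** Proceed from left to right. At position $z$, each unserved set $X_a$ names the largest $z_a$, up to the right end of the box, such that at most $|X_a|/L$ of its points have abscissa in $(z,z_a)$. Give the next slab to a set naming the largest value.

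If this slab stops before the right end, every set unserved at the start of the round has more than a $1/L$ fraction of its points in $(z,\max_a z_a]$. This cannot happen in all $L$ rounds, because the set served last would be counted more than in full. So the slabs reach the right end. ◀

Choose $M$ so that $K=2^M$ lies in $[\tau\log n,2\tau\log n)$.

▶ **Lemma 8.** *For fixed $t$, one can compute in polynomial time a tree that has, for every $i\le M$, a pruning with $O(\tau2^i)$ pieces and error at most $2e_i$.*

**Proof.** Let $L=\lfloor(\log\tau)/3\rfloor=\Theta(\log n)$. For $L<a\le2L$, put $X_a=\bigcup_{b\le a}V(T_b,T_M)$, so that $|X_a|\le2^{a+1}K$.

The tree first cuts the box into the slabs given by Lemma 7. In the slab of $X_a$, it applies the cuts of $T_0,T_1,\dots,T_a,T_M$ in this order, restricting each tiling to the current leaves. Define a pruning $\Pi_i$ by taking in this slab

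- the overlay of $T_0,\dots,T_i$ if $i\le a$;
- the overlay of $T_0,\dots,T_a,T_M$ if $i>a$.

Each cell lies in a rectangle of $T_i$ or of $T_M$. Hence $\mathrm{err}(\Pi_i)\le e_i+e_M\le2e_i$.

By Lemma 6, the slab has $O(4^i)$ cells in the first case and $O(4^a+K+2^aK/L)$ in the second. Over all slabs, the terms $4^i$ and $4^a$ sum to $O(L2^{2L}2^i)=O(\tau2^i)$. The remaining terms occur only if $i>L$, and they sum to $O(LK+2^iK/L)$. In that case $2^i\ge L^2$, so this is $O(2^iK/L)=O(\tau2^i)$. ◀

Let $h=\lceil\log\tau\rceil$. The other $t-1$ trees are those of $T_{M+sh}$ for $1\le s<t$. For $M+(s-1)h<i\le M+sh$, the tiling $T_{M+sh}$ has at most $2\tau2^i$ pieces and error at most $e_i$.

Finally, extend the first tree until it separates all distinct locations. Its leaves then have error $e_m$ and form at most $n$ pieces. This serves every $i>M+(t-1)h$, because then $2^i\ge\tau^t\log n=n/\tau$. Lemma 5 completes the proof.

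▶ **Theorem 1.** *For fixed $g\ge0$ and $t\ge1$, given $n$ bivariate data points, one can compute in polynomial time $t$ trees of ratio $O((n/\log n)^{1/(t+1)})$.*

### 3.2 The lower bound

In our dataset, tall pieces must become narrower as the penalty decreases, and eventually they must be cut into rows. Cutting them early is expensive at once. Cutting them late is expensive because the rows have already been broken up.

Choose $C=2^\mu$ in $[\tau,2\tau)$, and now let $M$ be the largest integer with $4C2^M\le n$. Then $M\le\log n$ and $2^M>n/(16\tau)$, so

$$2^M/M\ge\tau^t/16.\tag{1}$$

The *main points* form a grid. Its $C$ columns are indexed by $u\in\{0,1\}^\mu$ in lexicographic order, and its rows by the integers $2\le w<2^{M+1}$. For $b\in[M]$, *block $b$* consists of the $2^b$ rows with $2^b\le w<2^{b+1}$. A *$j$-strip* is a maximal set of columns that agree in their first $\min\{j,\mu\}$ bits. A rectangle is *$b$-tall* if it contains main points from at least $g+2$ rows of block $b$. Put $\varepsilon=n^{-2g-4}$ and $\lambda_j=\varepsilon^{2j+1}$.

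▶ **Lemma 9.** *There is a dataset of at most $n$ points, containing such a grid, with the following properties for all $j,b\in[M]$.*

**(i)** *$\mathsf{opt}(\lambda_j)\le\kappa2^j\lambda_j$, where $\kappa=4$ if $g\ge1$ and $\kappa=2\mu+5$ if $g=0$.*

**(ii)** *If a $b$-tall rectangle has error at most $n^3\lambda_j$, then $j<b$ and its main points lie in one $j$-strip.*

**Proof.** We treat $g\ge1$ here and $g=0$ in Appendix A. There are only main points. Column $u$ has abscissa $x_u=\sum_{i=1}^{\mu}u_i\varepsilon^i$. The point $(x_u,w)$ in block $b$ has value

$$y=x_uw^g+\varepsilon^bw^{g+1}.$$

Abscissas in the same $j$-strip differ by at most $2\varepsilon^{j+1}$. Those in different $j$-strips differ by at least $\varepsilon^j/2$.

For (i), make each row of blocks $1,\dots,j$ a piece. There are fewer than $2^{j+1}$ such rows, and each is fitted exactly by a linear function. Divide the remaining points by $j$-strips. On each strip use $x_0w^g$, where $x_0$ is its leftmost abscissa. Every residual is at most $3n^{g+1}\varepsilon^{j+1}$, so the total error is at most $\lambda_j$.

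For (ii), consider two linear functionals of the values in a $b$-tall rectangle, both taken on consecutive rows of block $b$:

- the $(g+1)$-st finite difference along one column;
- the $g$-th finite difference of the difference between two columns $u,u'$.

Both vanish on polynomials of total degree at most $g$, and the absolute values of the coefficients of each sum to $2^{g+1}$. On the data they equal $(g+1)!\,\varepsilon^b$ and $g!\,(x_u-x_{u'})$, respectively. So if $b\le j$, or if the rectangle meets two $j$-strips, every fit has a residual of magnitude at least $\varepsilon^j/2^{g+2}$. Its square exceeds $n^3\lambda_j$. ◀

▶ **Lemma 10.** *Let $1\le j_1<\dots<j_q=b\le M$ and $\rho\le n$. Suppose that a hierarchy achieves loss at most $\rho\cdot\mathsf{opt}(\lambda_{j_s})$ for every $s\in[q]$. Then $\rho'=6(g+1)\kappa\rho$ satisfies*

$$\rho'\ge\min\{2^q,\ 2^b/M,\ C\}.$$

**Proof.** Let $\Pi_s$ be a best member for $\lambda_{j_s}$, so that each $\Pi_s$ refines its predecessor. By (i), $\Pi_s$ has at most $\kappa\rho2^{j_s}$ pieces and error at most $n^3\lambda_{j_s}$. By (ii), no piece of $\Pi_q$ is $b$-tall.

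Charge each main point of block $b$ to its piece in the first $\Pi_s$ in which that piece is not $b$-tall. Set $j_0=0$. The main points of a charged piece of $\Pi_s$ lie in one $j_{s-1}$-strip. This is trivial for $s=1$. For $s>1$ it follows from (ii), applied to the $b$-tall piece of $\Pi_{s-1}$ that contains them. The piece therefore receives at most $(g+1)(C2^{-j_{s-1}}+1)$ charges, and

$$2^bC\le(g+1)\kappa\rho\sum_{s=1}^q\left(C2^{j_s-j_{s-1}}+2^{j_s}\right).$$

The $q$ gaps $j_s-j_{s-1}$ are positive integers with sum $b$. By convexity, $\sum_s2^{j_s-j_{s-1}}\le2^{b-q+1}+2(q-1)$. Also $\sum_s2^{j_s}\le2^{b+1}$. Dividing by $2^bC$ gives

$$1\le\frac{\rho'}3\left(2^{-q}+M2^{-b}+\frac1C\right),$$

which proves the lemma. ◀

Suppose that $t$ hierarchies have ratio $\rho$. We may assume $\rho\le n$. Assign each level $j\in[M]$ to a hierarchy that is within a factor $\rho$ of optimal at $\lambda_j$.

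If $\rho'\ge C$, then $\rho'\ge\tau$. Otherwise, by Lemma 10, each hierarchy either receives at most $\log\rho'$ levels, or receives only levels $j\le\log(M\rho')$. All hierarchies of the second kind together receive at most $\log(M\rho')$ levels. Hence $M\le t\log\rho'+\log M$, and (1) gives $\rho'\ge\tau/16$. In both cases $\rho=\Omega(\tau/\kappa)$.

▶ **Theorem 2.** *Fix $g\ge1$. For all large $n$ and all $t\ge1$, there is a bivariate dataset of at most $n$ points on which any $t$ hierarchies or trees have ratio $\Omega((n/\log n)^{1/(t+1)})$, with a constant independent of $t$. For $g=0$, the bound holds after division by $\log n$.*

## 4 Bounds for images

Let $g=0$, and view the data as a function $y:[N]^2\to\mathbb R$. On an image, crossing rectangles share pixels. So if a fine solution ignores a sizable part of a boundary in a coarse solution, that boundary can be dropped at a limited cost in error. We first show how to turn boundaries with few crossings into a tree, and then use this observation to select them.

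### 4.1 From walls to trees

The *canonical intervals* are obtained from $[N]$ by recursive halving, with the two halves differing in size by at most one. The recursion has depth $D=\lceil\log N\rceil$. A *canonical rectangle* is a product of canonical intervals. A *canonical tree* has root $[N]^2$ and halves one side at each internal node.

A *wall* is a pair of adjacent pixels. The *vertical wall at* $(x,x')$ pairs this pixel with $(x+1,x')$, and the *horizontal wall at* $(x,x')$ pairs it with $(x,x'+1)$. A rectangle *contains* a wall if it contains both pixels. A *segment* is a set of vertical walls with the same $x$ and consecutive $x'$, or the horizontal analogue. A *crossing* of a wall set $W$ is a pixel at which both the vertical and the horizontal wall belong to $W$.

▶ **Lemma 11.** *Let $W_0\subseteq\dots\subseteq W_m$, where $W_i$ is a union of $s_i$ segments and has $c_i$ crossings. One can compute in polynomial time a canonical tree with successively finer prunings $\Pi_0,\dots,\Pi_m$ such that $\Pi_i$ has $O((1+s_i+c_i)D^2)$ leaves, none containing a wall of $W_i$.*

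**Proof.** Say that $W$ *spans $I\times J$ vertically* if, for some $x$ with $x,x+1\in I$, it contains the vertical walls at all pixels of $\{x\}\times J$. Horizontal spanning is defined symmetrically.

At a node $Q$ with more than one pixel, take the least $i$ for which $W_i$ spans $Q$. Halve $Q$ by a cut parallel to a direction in which $W_i$ spans it. If there is no such $i$, halve $Q$ arbitrarily. The tree has depth at most $2D$. Let the internal nodes of $\Pi_i$ be exactly the nodes that contain a wall of $W_i$.

To count them, split $W_i$ into at most $s_i$ disjoint maximal segments. For each segment $s$, the nodes containing a wall of $s$ form a rooted subtree. Its size is at most $2D(1+\beta_s)$, where $\beta_s$ is the number of its nodes with both children in the subtree.

Let $Q=I\times J$ be such a branching node, and suppose by symmetry that $s$ is vertical. Then $Q$ is cut horizontally. There are two cases.

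- If $s$ misses a row of $J$, then $Q$ contains one of the two end walls of $s$. This accounts for at most $4D$ nodes per segment.
- Otherwise $W_i$ spans $Q$ vertically along $s$. By the cutting rule, $W_i$ also spans $Q$ horizontally. So $Q$ contains a crossing whose vertical wall is in $s$.

Each crossing belongs to two segments and lies in at most $2D$ internal nodes. Hence $\sum_s\beta_s\le4D(s_i+c_i)$, and the bound follows. ◀

### 4.2 Choosing the walls

For $x<N$, let $I_x$ be the smallest canonical interval containing $x$ and $x+1$. Let $\psi_x$ be its Haar vector: a unit vector supported on $I_x$, constant on each half, with sum zero. For a canonical interval $I$, the vectors $\psi_x$ with $x,x+1\in I$ form an orthonormal basis of the zero-sum vectors on $I$.

For $f:[N]^2\to\mathbb R$ and a wall $w$ at $(x,x')$, define

$$\hat f(w)=\begin{cases}\langle f(\cdot,x'),\psi_x\rangle&\text{if $w$ is vertical,}\\ \langle f(x,\cdot),\psi_{x'}\rangle&\text{if $w$ is horizontal.}\end{cases}$$

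Bessel's inequality in every row and column gives

$$\sum_w\hat f(w)^2\le2\|f\|^2.\tag{2}$$

The next lemma is the two-variable Efron–Stein inequality [8] in these coordinates.

▶ **Lemma 12.** *The error of a canonical rectangle $Q$ is at most $\sum_{w\subseteq Q}\hat y(w)^2$.*

**Proof.** Restrict $y$ to $Q$, and let $A$ and $A'$ average along its rows and columns. These are commuting orthogonal projections, and $AA'y$ is the best constant fit. The two summands in $1-AA'=(1-A)+A(1-A')$ have orthogonal ranges. So the error is at most $\|(1-A)y\|^2+\|(1-A')y\|^2$, which equals the stated sum by Parseval's identity. ◀

Let $f_i$ be the best piecewise constant fit on $T_i$, so that $\|y-f_i\|^2=e_i$. An *$i$-run* is a maximal segment on which $\hat f_i$ is a nonzero constant.

▶ **Lemma 13.** *There are $O(2^iD)$ $i$-runs, and their union has $O(2^iD^2)$ crossings.*

**Proof.** Regard the pieces of $T_i$ as rectangles of pixels. They have at most $4\cdot2^i$ corner pixels.

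Consider a vertical run whose lowest wall is at $(x,x')$. Since its coefficient is nonzero, $I_x\times\{x'\}$ meets at least two pieces. Each piece it meets therefore has its first or last column in $I_x$. If $I_x\times\{x'\}$ contained no corner, all these pieces would extend to row $x'-1$, and so would the run. We can thus charge the run to a corner in $I_x\times\{x'\}$. Each corner receives at most $D$ such charges. Horizontal runs are symmetric.

Now let $(x,x')$ be a crossing. The piece containing it contains neither $I_x\times\{x'\}$ nor $\{x\}\times I_{x'}$. Hence that piece has a corner in $I_x\times I_{x'}$. Each corner lies in at most $D^2$ such rectangles. ◀

Put $h=\lceil(\log N)/3\rceil$ and $r=2^h$. Then $r=\Theta(N^{1/3})$ and $N\le r^3$. Call an $i$-run $s$ *weak* if, for some $j$ with $i<j\le m$, the coefficient $\hat f_j$ vanishes on at least $|s|/r$ of its walls. We call such a $j$ a *witness*.

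Let $U_i$ consist of the walls $w$ that lie in a non-weak $i$-run and satisfy $\hat f_j(w)\ne0$ for all $i\le j\le\min\{i+h,m\}$. Set $W_i=U_0\cup\dots\cup U_i$.

▶ **Lemma 14.** *The set $W_i$ is a union of $O(r2^iD)$ segments and has $O(r2^iD)$ crossings. Moreover, $\sum_{w\notin W_i}\hat y(w)^2=O(rDe_i)$.*

**Proof.** *Segments.* Every maximal segment of $U_i$ begins at the first wall of a $j$-run for some $i\le j\le i+h$. By Lemma 13 there are $O(r2^iD)$ of them. Summing over the levels up to $i$ gives the same bound for $W_i$.

*Crossings.* A crossing of $W_i$ has one wall $w\in U_a$ and the other wall $w'\in U_b$, where $a\le b\le i$. In particular $\hat f_b(w')\ne0$. Fix $b$. By Lemma 13, there are $O(2^bD^2)$ such crossings with $\hat f_b(w)\ne0$.

If $\hat f_b(w)=0$, the definition of $U_a$ forces $b>a+h$. The $a$-run containing $w$ is not weak, so $\hat f_b$ vanishes on fewer than $N/r$ of its walls. The number of these crossings is therefore at most

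$$\sum_{a<b-h}O(2^aD)\cdot\frac Nr=O\!\left(\frac{2^bDN}{r^2}\right)=O(r2^bD).$$

Sum over $b\le i$ and use $D=O(r)$.

*Error.* A wall outside $W_i$ is outside $U_i$. So either $\hat f_j(w)=0$ for some $i\le j\le\min\{i+h,m\}$, or $w$ lies in a weak $i$-run. For each $j$, the walls of the first kind contribute at most $2e_j\le2e_i$, by (2) applied to $y-f_j$.

For the second kind, use $\hat y^2\le2(\hat y-\hat f_i)^2+2\hat f_i^2$. The first term sums to at most $4e_i$. Since $\hat f_i$ is constant on a run, a weak run $s$ with witness $j$ satisfies

$$\sum_{w\in s}\hat f_i(w)^2\le r\sum_{w\in s:\ \hat f_j(w)=0}\hat f_i(w)^2\le r\sum_{w\in s}\bigl(\hat f_i(w)-\hat f_j(w)\bigr)^2.$$

Over all runs with witness $j$, this sums to at most $2r\|f_i-f_j\|^2\le8re_i$. There are at most $m=O(D)$ possible witnesses. ◀

Apply Lemma 11 to the sets $W_i$. The pruning $\Pi_i$ has $O(rD^32^i)$ pieces, and its error is $O(rDe_i)$ by Lemmas 12 and 14. By Lemma 5, the tree has ratio $O(rD^3)=O(n^{1/6}\log^3n)$.

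### 4.3 A two-valued lower bound

Let $N$ be large, and now put $r=\lfloor N^{1/3}\rfloor$. Divide the rows into $B=\lfloor N/r^2\rfloor=\Theta(r)$ *bands* of $r^2$ consecutive rows, with fewer than $r^2$ rows left over. The top $r$ rows of each band are *special*, and all other rows are *ordinary*. Define

$$y(x,x')=\begin{cases}(-1)^{x'}&\text{in special rows,}\\ (-1)^x&\text{in ordinary rows.}\end{cases}$$

We use two penalties. For $\lambda=N/r$, fit column $x$ by $(-1)^x$. There are at most $N^2/r$ special pixels, so $\mathsf{opt}(\lambda)\le5N^2/r$. For penalty $1$, make each special row a piece and cut the rest into columns. This has no error, so $\mathsf{opt}(1)\le Br+(B+1)N=O(rN)$.

Suppose that a hierarchy has ratio at most $\delta r$, for a small constant $\delta>0$. Let $\Pi$ and $\Pi'$ be its best members for $\lambda$ and $1$. Then $\Pi'$ refines $\Pi$, and

$$|\Pi|\le5\delta rN,\qquad\mathrm{err}(\Pi)\le5\delta N^2.$$

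A *window* is the intersection of a band with a column. It is *intact* if it lies in a single piece of $\Pi$ of width one. A window that is not intact is of one of two types.

- It contains an end of a piece of width one. There are at most $2|\Pi|\le10\delta rN$ such windows.
- It is covered by wider pieces. Two pixels of opposite values in one piece contribute error at least 2, so a wider piece has error at least $2/3$ per ordinary pixel. There are thus $O(\delta N^2/r^2)=O(\delta rN)$ such windows.

For small $\delta$, at least half of the $BN=\Theta(rN)$ windows are intact.

The special pixels of an intact window contain $\lfloor r/2\rfloor$ disjoint adjacent pairs of opposite values. In $\Pi'$, each pair either lies in one piece and contributes error at least 2, or has its lower pixel at the top of a piece of width one. Hence $\sigma_1(\Pi')=\Omega(r^2N)$, with a constant independent of $\delta$. For small $\delta$, this contradicts $\sigma_1(\Pi')\le\delta r\cdot\mathsf{opt}(1)$.

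▶ **Theorem 3.** *Let $g=0$. For every square image with $n$ pixels, one can compute in polynomial time a tree of ratio $O(n^{1/6}\log^3n)$. There are square images with values $\pm1$ on which every hierarchy or tree has ratio $\Omega(n^{1/6})$.*

## 5 Approximating the best hierarchy

We return to arbitrary bivariate data and any fixed $g$. Replacing coordinates by their ranks places the locations in $[n]^2$. We use ranks to describe rectangles and the original coordinates to compute errors. Lemma 11 does not involve the data values, so it applies with $N=n$.

The algorithm finds a canonical tree with successively finer prunings $\Pi_0,\dots,\Pi_m$ that minimizes

$$\Phi=\sum_{i=0}^m\left(\frac{|\Pi_i|}{2^i}+\frac{\mathrm{err}(\Pi_i)}{e_i}\right),$$

where $0/0=0$ and $a/0=\infty$ for $a>0$. By Lemma 5, this tree has ratio $O(\Phi)$.

Let $F(Q,i)$ be the least contribution of levels $i,\dots,m$ inside a canonical rectangle $Q$. It is zero if $Q$ contains no data or $i>m$. Otherwise $Q$ is either a piece of $\Pi_i$ or is halved, so

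$$F(Q,i)=\min\left\{\frac1{2^i}+\frac{\mathrm{err}(Q)}{e_i}+F(Q,i+1),\ \min_{Q',Q''}\bigl(F(Q',i)+F(Q'',i)\bigr)\right\}.$$

The inner minimum ranges over the at most two halvings of $Q$. There are $O(n^2\log n)$ states, so the running time is polynomial.

▶ **Lemma 15.** *The minimum of $\Phi$ is $O(\rho^*\log^3n)$.*

**Proof.** Take a hierarchy of ratio $\rho^*$. We have $\mathsf{opt}(\lambda)\le\lambda2^i+e_i$. Setting $\lambda=e_i/2^i$, or letting $\lambda\to0$ if $e_i=0$, shows that the hierarchy has a member with at most $2\rho^*2^i$ pieces and error at most $2\rho^*e_i$. Let $\Pi_i^*$ be its finest member with at most $2\rho^*2^i$ pieces. It satisfies the same error bound.

Consider the bounding boxes of the groups of $\Pi_0^*,\dots,\Pi_i^*$. There are $O(\rho^*2^i)$ of them, and any two are nested or disjoint. Let $W_i$ consist of the walls that have exactly one pixel in one of these boxes. It is a union of $O(\rho^*2^i)$ segments.

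Let $(x,x')$ be a crossing of $W_i$, with its vertical wall due to a box $P$ and its horizontal wall due to $P'$. The square $\{x,x+1\}\times\{x',x'+1\}$ contains a corner of $P$ or $P'$. Otherwise $P$ would meet the square in exactly one column and $P'$ in exactly one row, so the boxes would be neither nested nor disjoint. Hence $W_i$ has $O(\rho^*2^i)$ crossings.

Lemma 11 gives prunings $\Pi_i$ with $O(\rho^*2^i\log^2n)$ pieces. No leaf of $\Pi_i$ contains a wall of $W_i$, so $\Pi_i$ refines $\Pi_i^*$ and has error at most $2\rho^*e_i$. Each of the $m+1$ terms of $\Phi$ is therefore $O(\rho^*\log^2n)$. ◀

▶ **Theorem 4.** *For fixed $g\ge0$, given $n$ bivariate data points, one can compute in polynomial time a tree of ratio $O(\rho^*\log^3n)$, where $\rho^*$ is the least ratio of a hierarchy for these points.*

## Appendix

### A Proof of Lemma 9 for $g=0$

Identify the columns with the integers $0\le u<C$. Place the main points at $(u,w)$, with value $(-1)^w\varepsilon^b$ in block $b$. For $u<C-1$, let $d(u)\in[\mu]$ be the least $j$ for which $u$ and $u+1$ lie in different $j$-strips. For every such $u$ and every row $w$, add an *obstacle* of value $\varepsilon^{d(u)}$ at

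$$\left(u+\frac12,\ w+\frac{d(u)}{\mu+1}\right).$$

There are at most $4C2^M\le n$ points in total.

For (i), the points of ordinate below $2^{j+1}$ lie on fewer than $(\mu+1)2^{j+1}$ horizontal lines, and the values are constant on each. Make each line a piece. Divide the remaining points into the at most $2^j$ strips of level $j$, including their interior obstacles, and the fewer than $2^j$ vertical lines of obstacles between them. The values on each vertical line are constant. Those in the strips have magnitude at most $\varepsilon^{j+1}$. The error is thus at most $n\varepsilon^{2j+2}\le\lambda_j$, which proves (i).

For (ii), a $b$-tall rectangle contains main points with both values $\pm\varepsilon^b$. If $b\le j$, these differ by at least $\varepsilon^j$. If $b>j$ and the rectangle contains main points of two $j$-strips, it contains an obstacle of value at least $\varepsilon^j$ and a main point of negative value. In either case its error is at least $\varepsilon^{2j}/2>n^3\lambda_j$. ◀

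### B Images and higher degrees

▶ **Proposition 16.** *For fixed $g\ge1$, there are arbitrarily large square images on which every hierarchy has ratio $\Omega(n^{1/4})$.*

**Proof.** Let $N=r^2$ with $r$ large and even. Divide the rows into $r$ bands of height $r$. Put

$$y(x,x')=x(x')^g+\eta\,s(x,x'),$$

where $s=(-1)^x$ in odd bands, $s=(-1)^{x'}$ in even bands, and $\eta>0$ is sufficiently small in terms of $n$. Using whole columns gives $\mathsf{opt}(\eta)\le2N\eta$. Using columns within odd bands and rows within even bands gives $\mathsf{opt}(\eta^3)\le rN\eta^3$.

Suppose that a hierarchy has ratio at most $\delta r$, and let $\Pi,\Pi'$ be its best members for $\eta,\eta^3$. Then $\Pi'$ refines $\Pi$, with $|\Pi|\le2\delta rN$ and $|\Pi'|\le\delta N^2$. For small $\eta$, two restrictions hold.

- Every piece of $\Pi$ has one column or at most $g$ rows. Otherwise the second functional in the proof of Lemma 9 bounds its error below by a positive constant.
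- No piece of $\Pi'$ contains $g+2$ consecutive pixels along a row of an odd band, or along a column within an even band. Otherwise a $(g+1)$-st finite difference shows that its error is at least $\eta^2$.

Pair each odd band with the next even band, and cut each pair into columns. This gives $rN/2$ windows. At most $2|\Pi|$ of them contain an end of a one-column piece of $\Pi$. Every other window either lies in a one-column piece or is covered by pieces with at most $g$ rows. Mark its $r$ pixels in the even band in the first case, and its $r$ pixels in the odd band in the second.

At least $(1/2-4\delta)N^2$ pixels are marked. By the second restriction, each piece of $\Pi'$ contains at most $\max\{2,g\}\cdot(g+1)$ of them. For small $\delta$, this contradicts $|\Pi'|\le\delta N^2$. So the ratio is $\Omega(r)=\Omega(n^{1/4})$. ◀
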